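# On the hardness of over-matching in invariance based domain generalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A flexible representation can have the same distribution in all observed environments and still rely on spurious features. Shui, Wang and Gagné called this *over-matching* and proposed smoothness of the representation as the remedy. We determine what smoothness achieves in a smoothed model of subpopulation shift with $m$ subpopulations of scale $r$. Assume that lattice problems are hard in the worst case. If a polynomial-time learner makes an $L$-Lipschitz representation invariant on $T\ge m^{\Omega(1)}$ sources, to an inverse-polynomial tolerance, then its error grows by at most $O(mrL\sqrt{\log m}/T)$ under every reweighting of the spurious attributes. The size of the network plays no role. The threshold $T\approx mrL$ is sharp up to the factor $\sqrt{\log m}$. The benefit is computational: even at the smallest useful $L$, the exact solutions of the regularized problem can all fail until $T$ is of order $m/\log m$. The proof rests on an unconditional theorem showing that smoothness turns over-matching into an integer problem.

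**Keywords:** Domain Generalization · Representation Learning · Computational Hardness

## 1 Introduction

A deployed classifier often meets the objects it was trained on in new proportions of backgrounds, devices or other nuisance attributes. *Domain generalization* asks for a predictor that survives such changes after seeing only a few source environments.

A common strategy is to learn a representation whose class-conditional distribution is the same in every source. Shui, Wang and Gagné [1] observed that a complicated representation can satisfy this constraint by exploiting the particular sources at hand. They recommended a Lipschitz representation, and their experiments support the recommendation.

Their error bound, however, needs the test environment to be close to a source. It therefore leaves the central questions open. *Does smoothness prevent over-matching, so that invariance extends to environments far from every source? How many environments does it save?*

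**Contributions.** We answer both questions for subpopulation shift.

1. We prove a test error bound for all polynomial-time learners, in which the number of environments needed is proportional to the Lipschitz constant (Theorem 1). It assumes worst-case hardness of a lattice problem. Some assumption is unavoidable, because the bound implies $\mathrm P\ne\mathrm{NP}$.
2. Without any hardness assumption, we show that every smooth over-matched representation reveals a solution of a random subset-balancing problem (Theorem 2). This gives the same bound unconditionally for stable learners.
3. We show that the threshold is nearly sharp. Dropping the smoothness, the bound on running time, or the matching of full distributions raises it to $\tilde\Omega(m)$ (Theorem 3 and Lemma 1).

## 2 Background and Motivation

There are $T$ sources $\mathcal S_1,\dots,\mathcal S_T$ and an unseen test environment $\mathcal T$ on $\mathbb R^d\times\mathcal Y$. The embedding $\Phi$ maps $X$ to $Z=\phi(X)+\sigma\xi$, where $\xi$ is standard Gaussian and $\sigma=0$ is allowed. A head $h$ incurs the loss $g_y(Z)=\mathcal L(h(Z),y)\in[0,1]$. As in [1], performance is measured by the balanced error rate
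$$\mathrm{BER}_{\mathcal D}=\frac1{|\mathcal Y|}\sum_y\mathbb E_{\mathcal D}[g_y(Z)\mid Y=y].$$
In constrained form, regularized invariant learning is
$$\min_{\Phi,h}\ \frac1T\sum_t\mathrm{BER}_{\mathcal S_t}\quad\text{s.t.}\quad \max_{t,t',y}d_{\rm TV}\big(\mathcal S_t(z|y),\mathcal S_{t'}(z|y)\big)\le\kappa,\qquad \mathrm{Lip}(\phi)\le L.\tag{1}$$

Theorem 1 of [1] bounds the test error by the source error plus $\kappa+\alpha_{\rm TV}(\Phi)\epsilon$. Here $\epsilon$ is the class-conditional total variation distance from $\mathcal T$ to the nearest source, and $\alpha_{\rm TV}$ is the Dobrushin coefficient.

An accurate representation cannot make this coefficient small. With two classes and the 0–1 loss,
$$\alpha_{\rm TV}(\Phi)\ \ge\ d_{\rm TV}\big(\mathcal S_t(z|{+1}),\mathcal S_t(z|{-1})\big)\ \ge\ 1-2\,\mathrm{BER}_{\mathcal S_t}.$$
A large benefit of smoothness must therefore have a different cause.

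The cause we find is the following. Suppose the sources are different mixtures of the same subpopulations. A rough representation can send any *fraction* of each subpopulation to a given region of the latent space. Matching the sources is then an underdetermined linear system, which is easy to solve. A smooth representation must move each subpopulation almost as a whole, and the system becomes an integer one. Spurious solutions still exist, but they are hard to find.

## 3 Theoretical Analysis

**Environments.** There are $m$ subpopulations with distributions $P_1,\dots,P_m$. Each has scale $r$, meaning that
$$\mathbb E_{P_i}e^{\lambda(f-\mathbb Ef)}\le e^{\lambda^2r^2/2}$$
for all real $\lambda$ and all 1-Lipschitz $f$. This holds for every $r$-Lipschitz image of a standard Gaussian, in any dimension, and for every distribution whose support has diameter at most $2r$. No separation between the $P_i$ is assumed.

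The subpopulations are partitioned into groups called *contents*, and the members of a group are its *styles*. We write $i\sim j$ if $i$ and $j$ share a content. Each class $y$ has a fixed distribution $\pi_y$ over contents. An environment $\mathcal D$ is *admissible* if $\mathcal D(x|y)=\sum_ip_{y,i}P_i$, where $p_y$ gives each content $c$ total mass $\pi_y(c)$. The style may thus depend arbitrarily on the content, the label and the environment.

The sources are mildly random, in the spirit of the smoothed analysis in [5]. An adversary chooses admissible base weights $\bar p_{t,y}$. Then, for every $t$, every $y$ and every pair $i<j$ with $i\sim j$, an independent mass uniform in $[-\eta,\eta)$ moves from $j$ to $i$. With $(Dq)_{ij}=q_i-q_j$ for these pairs, the source weights are
$$p_{t,y}=\bar p_{t,y}+D^\top u_{t,y}.$$
We take $\eta\le1$ small enough that the weights stay nonnegative.

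**Smoothness.** We assume that each $g_y$ is 1-Lipschitz, which fixes the scale of the latent space. The pair $(\Phi,h)$ is *$\rho$-smooth* if $\phi$ is $L$-Lipschitz with $Lr+\sigma\le\rho$. We always take $\rho\ge m^{-2}$.

**Invariance Criteria.** The pair is *$\kappa$-invariant* if, for all $t,t',y$ and $\theta$,
$$\big|\mathcal S_t(g_y(Z)>\theta\mid y)-\mathcal S_{t'}(g_y(Z)>\theta\mid y)\big|\le\kappa.\tag{2}$$
This follows from the constraint in (1). Throughout, $2\le T\le m$ and
$$\kappa=\frac{\eta^2}{120T^2},\qquad K=\ln\frac{2m}\kappa,\qquad \Gamma=\frac{210\,mK^{3/2}}{T\ln T}\,\rho .$$

**Hardness.** For an $n$-dimensional lattice, let $\lambda_n$ be the least radius of a centred ball containing $n$ linearly independent lattice vectors. The problem $\mathrm{SIVP}_\gamma$ asks for $n$ independent lattice vectors of length at most $\gamma\lambda_n$. We use two standard assumptions of lattice cryptography. Algorithms are classical, and may use randomness and advice.

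* **(A1)** For no constant $b$ does a polynomial-time algorithm solve $\mathrm{SIVP}_{n^b}$ on all integer lattices, even for infinitely many $n$.
* **(A2)** For some $b\in(0,1)$, the same holds with $\gamma=2^{n^b}$ and time $2^{n^b}$ times a polynomial.

**Theorem 1.** *Suppose that*

i) *the sources are generated as above, and $1/\eta$ and $|\mathcal Y|$ are polynomially bounded in $m$;*

ii) *the $P_i$ can be sampled, the learner can be run, and its output can be evaluated, all in time $\mathrm{poly}(m)$;*

iii) *(A1) holds, and $T\ge m^\alpha$ for a fixed $\alpha>0$.*

*Then the following holds with probability $1-m^{-\omega(1)}$. If the output is $\rho$-smooth and $\kappa$-invariant, then*
$$\mathrm{BER}_{\mathcal T}\le\frac1T\sum_{t=1}^T\mathrm{BER}_{\mathcal S_t}+\Gamma+L\epsilon,\qquad \Gamma=O\Big(\frac{m\sqrt{\log m}}T\,\rho\Big),\tag{3}$$
*for every $\epsilon\ge 0$ and every $\mathcal T$ whose class-conditional distributions are within Wasserstein-1 distance $\epsilon$ of those of some admissible environment.*

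*Under (A2), the inequality in (3) holds already for $T\ge(\log m)^{2/b}$, with $\Gamma=O(m\rho\log^{3/2}m/T)$.*

**Discussions.**

(1) Every admissible test environment has $\epsilon=0$. This includes environments that reverse the correlation between style and label.

(2) There is no capacity term. The learner may use any architecture and optimizer, and may reuse the sources for model selection. It may even know the $P_i$, the contents and all source weights, and try to over-match deliberately.

(3) For $\sigma=0$, about $mrL\sqrt{\log m}$ environments suffice. If the subpopulations are Gaussians with centres $r\sqrt d$ apart, a content classifier needs only $L=O(1/(r\sqrt d))$. The requirement is then about $m\sqrt{\log m/d}$, so high dimension helps.

(4) Under (A2), polylogarithmically many environments suffice once $\rho\le1/m$.

(5) Like other generalization bounds, (3) does not promise that training finds a feasible point with small source error.

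### 3.1 Smoothness makes over-matching an integer problem

Let $\mu_{i,y}$ be the mean of $g_y(Z)$ when $X\sim P_i$. Call $I\subseteq[m]$ a *balanced split* for class $y$ if it contains some but not all styles of some content, and
$$\Big|\sum_{i\in I}(p_{t,y,i}-p_{T,y,i})\Big|\le\frac\eta{2T^{3/2}}\quad\text{for all }t.$$

Put $w=\rho\sqrt{8K}$. For $a\in[0,1]^m$ and a threshold $\theta$, define
$$I(a,\theta)=\{i:\ a_i>\theta,\ \text{and }|a_j-\theta|>w\text{ for all }j\sim i\}.$$

**Theorem 2.** *With probability at least $1-|\mathcal Y|\,T^{-(T-1)/4}$ over the sources, the following holds simultaneously for all $\rho$-smooth, $\kappa$-invariant pairs $(\Phi,h)$.*

*Suppose that $\mu_{i,y}-\mu_{j,y}>\Gamma$ for some $i\sim j$. Let $a\in[0,1]^m$ satisfy $\max_l|a_l-\mu_{l,y}|\le w/2$. Then one of the at most $m^2$ sets $I(a,\theta)$, with $\theta\in7w\mathbb Z\cap[0,1]$, is a balanced split for $y$.*

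Thresholding the loss does not by itself give such a set, since a typical threshold may cut through about $mw$ subpopulations. The proof compares nearby thresholds. Their difference is a sparse approximate solution of the matching equations, and random sources have no sparse spurious solutions. The subpopulations that are cut therefore form whole contents, which can be discarded.

Call a learner *stable* if, with probability $1-\delta$, running it with the same coins on the base weights instead of the perturbed weights changes each $\mu_{i,y}$ by at most $w/2$. Any learner whose mean losses are $\mathrm{poly}(m)$-Lipschitz in the weights is stable for some inverse-polynomial $\eta$.

**Corollary 1.** *For a stable learner, a $\rho$-smooth and $\kappa$-invariant output satisfies the inequality in (3), except with probability $\delta+2|\mathcal Y|m^2T^{-(T-1)/4}$. No hardness assumption or bound on running time is needed.*

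### 3.2 Necessity of the conditions

We use a Gaussian version of ColorMNIST [2]. There are $N=m/2$ contents, half of type $\tau_c=+1$ and half of type $\tau_c=-1$. Each comes in two colours $s=\pm1$. The distribution $P_{c,s}$ is Gaussian with covariance $r^2I$. The centres have first coordinate zero and are at least $R$ apart.

Class $y=\pm1$ draws a uniform content of type $y$ with probability $3/4$, and one of the other type otherwise. The colour equals $y$ with probability $0.9$ under the base weights, and with probability $0.1$ in $\mathcal T$. We take an inverse-polynomial $\eta\le1/(1000N)$, a real-valued $\phi$, $\sigma=0$, and
$$g_y(z)=\min\{1,\max\{0,(1-yz)/2\}\}.$$
Since $g_{+1}+g_{-1}=1$, this is the error probability of a randomized prediction.

Call $\phi$ *feasible* if it satisfies both constraints in (1). Call it *spurious* if its BER is at most $0.12$ in every source and at least $0.88$ in $\mathcal T$.

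**Theorem 3.** *There are constants $C_0,c_0>0$, depending only on the exponent of $\eta$, with the following property. Let $R\ge C_0r\sqrt{\ln m}$ and $L\ge C_0/R$. With probability $1-O(1/m)$:*

i) *some feasible $\phi$ has BER at most $0.26$ in every admissible environment;*

ii) *if $T+\ln m\le c_0\,m\min\{Lr,1\}$, a polynomial-time learner finds a feasible spurious $\phi$;*

iii) *if $T\le c_0\,m/\ln m$, a feasible spurious $\phi$ exists, and every exact solution of (1) has test BER at least $0.8$.*

Part ii) matches Theorem 1 up to the factor $\sqrt{\log m}$. Part iii) shows that no bound valid for all feasible representations can give this benefit.

For example, take $R=r\sqrt m$, $L=C_0/R$ and $T\approx\sqrt m\log m$. Every exact solution of (1) then has test error at least $0.8$. Under (A1), every feasible point that an efficient learner reaches has generalization gap $o(1)$.

The representation in iii) is built from an NP witness. Hence the conclusion of Theorem 1 is false if $\mathrm P=\mathrm{NP}$.

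### 3.3 Relation with other invariance criteria

The benefit disappears if only means and variances are matched.

**Lemma 1.** *In the setting of Theorem 3, let $T+\ln m\le c_0m$. For every $L\ge C_0/R$, with probability $1-O(1/m)$, a polynomial-time learner finds a spurious $L$-Lipschitz $\phi$ whose first two class-conditional moments agree across the sources to within $\kappa$.*

With balanced classes, these moments determine the squared risk of every linear head. The lemma therefore also covers invariant risk minimization and risk equalization for least-squares heads.

## 4 Practical Implementations

Smoothness and invariance can be checked without knowing the subpopulations and without holding out an environment.

**Algorithm 1 (Checking a trained representation).**

1. Bound $L$, for instance by the product of the spectral norms of the layers.
2. For each source and class, draw $\lceil8\kappa^{-2}\ln(2T|\mathcal Y|/\delta)\rceil$ fresh examples. Form the empirical distribution function of their losses.
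3. Accept if, within each class, these functions differ pairwise by at most $\kappa/2$.

By the Dvoretzky–Kiefer–Wolfowitz inequality, all the estimates are accurate to $\kappa/4$ with probability $1-\delta$. On that event, acceptance implies (2).

The sample size is polynomial and independent of the latent dimension, but it is large. Also, the theory needs a uniform bound on the Jacobian. We have not proved the same guarantee for the averaged Jacobian penalty used in the experiments of [1].

## 5 Related Work

**Learning invariance.** Invariant risk minimization needs a number of environments linear in the spurious dimension, and can fail for nonlinear representations [2, 4]. Logarithmic or constant numbers suffice in linear Gaussian models [5, 6]. The nonlinear guarantees in [3, 7, 8] use a parameter count, a covering number or a combinatorial dimension of the model class, or restrict the mixing function. Theorem 1 allows all efficiently computable Lipschitz maps, and it applies in a range where every uniform guarantee is false.

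**Relation with computational hardness.** Hardness has appeared as an obstacle to finding invariant features [9]. Here it is the reason that they generalize. It has previously been used positively for adversarial robustness [10].

The closest technical works are by Vafa and Vaikuntanathan [11] and Bogdanov et al. [12]. Building on [13, 14], they show that finding a short integer vector that a random real matrix nearly annihilates is as hard as worst-case lattice problems. Lemma 2 below is a version of that known reduction, included for completeness. What we add is the passage from arbitrary smooth invariant representations to integer vectors, the resulting generalization bound, and the matching constructions.

The proofs also borrow the union bound over sparse vectors from compressed sensing, and vertex rounding and pigeonhole partial colouring from discrepancy theory [15, 16].

## 6 Conclusion

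Under subpopulation shift, smoothness does prevent over-matching. For efficient learners, the number of environments needed falls in proportion to the Lipschitz constant, and this rate is nearly optimal. Smooth spurious solutions continue to exist, but regularization makes finding them as hard as worst-case lattice problems.

## Appendix: Proof

As in [11, 14], algorithms handle real numbers through polynomially many digits.

### Proof of Theorem 1

We use Theorem 2, proved independently below, and the following lemma.

**Lemma 2** (after [11, 13, 14]). *Suppose an algorithm, given $A$ uniform in $[0,1)^{n\times M}$, finds with probability $p$ a nonzero $z\in\{-1,0,1\}^M$ such that each coordinate of $Az$ is within $1/(4n^{3/2})$ of an integer. Then $\mathrm{SIVP}_\gamma$ with $\gamma=24n^{3/2}M^2$ can be solved on every $n$-dimensional integer lattice, using $\mathrm{poly}(M,\text{input length})/p$ calls and further steps.*

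*Proof.* We use two published facts about a lattice $\Lambda$.

* If $\varsigma\ge\lambda_n\sqrt{\ln(2n(1+1/\varepsilon))/\pi}$, then the sum of $e^{-\pi\|x\|^2/\varsigma^2}$ over any coset of $\Lambda$ lies in $(1\pm\varepsilon)\varsigma^n/\det\Lambda$ ([14, Lemma 3.3] and [17, Claim 3.8]).
* Given a basis, any $n$ independent lattice vectors can be converted efficiently into a new basis whose maximal length is at most $\sqrt n$ times theirs [18, Lemma 7.1].

Let $W$ be a basis with maximal column length $|W|>\gamma\lambda_n$. Set $\varsigma=|W|/(8nM^{3/2})$. Then $\varsigma\ge3\sqrt{nM}\lambda_n$, so the first fact holds with $\varepsilon=1/(3M)$.

Draw $x_1,\dots,x_M$ independently with density proportional to $e^{-\pi\|x\|^2/\varsigma^2}$. Let $A$ have columns $W^{-1}x_e\bmod1$. Its density is at least $(1-\varepsilon)^M\ge2/3$, so the algorithm succeeds with probability at least $2p/3$.

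On success, let $o$ be $Az$ minus the nearest integer vector. Then
$$v=\sum_ez_ex_e-Wo\in\Lambda .$$
Given $A$ and $z$, the $x_e$ are independent discrete Gaussians on cosets of $\Lambda$.

*The vector is short.* The first fact, applied at $\varsigma$ and $2\varsigma$, gives $\mathbb E\,e^{3\pi\|x_e\|^2/(4\varsigma^2)}\le2^{n+1}$. By Markov's inequality, all $\|x_e\|\le2\varsigma\sqrt{nM}$ with probability at least $0.99$. In that case
$$\|v\|\le2\varsigma M\sqrt{nM}+\frac{n|W|}{4n^{3/2}}=\frac{|W|}{2\sqrt n}.$$

*It avoids any fixed hyperplane with probability at least $1/2$.* Pick $e$ with $z_e\ne0$ and condition on the other samples. Then $v$ lies in the hyperplane only if $x_e$ lies in a certain affine hyperplane $H$. Choose $v_0\in\Lambda$ not parallel to $H$, with $\|v_0\|\le\lambda_n\le\varsigma/3$. The weights of $x+v_0$ and $x-v_0$ sum to at least $2e^{-\pi/9}>1$ times the weight of $x$. Since $H$, $H+v_0$ and $H-v_0$ are disjoint, $\Pr(x_e\in H)\le1/2$.

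Each trial thus gives a short vector independent of the earlier ones with probability at least $p/4$. From $n$ such vectors, the second fact gives a basis of length at most $|W|/2$. Repeat until a round fails, and output the current basis. The number of halvings is at most polynomial in the input length. ∎

**Reduction to a bound on the means.** Suppose $|\mu_{i,y}-\mu_{j,y}|\le\Gamma$ for all $y$ and all $i\sim j$. All admissible environments give each content the same mass, so their error rates differ by at most $\Gamma$. The map $x\mapsto\mathbb E\,g_y(\phi(x)+\sigma\xi)$ is $L$-Lipschitz, so a Wasserstein perturbation adds at most $L\epsilon$. This gives the inequality in (3). The stated orders of $\Gamma$ follow from $K=O(\log m)$.

Now suppose the theorem fails. The exceptional probability in Theorem 2 is $m^{-\omega(1)}$. So for infinitely many $m$ there is a class $y$ for which three things hold together with probability $1/\mathrm{poly}(m)$:

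* the event of Theorem 2 occurs;
* the output is $\rho$-smooth and $\kappa$-invariant;
* $\mu_{i,y}-\mu_{j,y}>\Gamma$ for some $i\sim j$.

**Embedding a random matrix in the sources.** Put $n=T-1$, and let $M\le m^2$ be the number of pairs $i<j$ with $i\sim j$. We build the algorithm required by Lemma 2. Its advice consists of $y$, the parameters, the contents, the base weights, the samplers and the learner.

Given a uniform $A$, first sample all perturbations except $u_{1,y},\dots,u_{n,y}$. The vector $\bar p_{t,y}-p_{T,y}$ sums to zero on each content, so we can compute $f_t$ with $D^\top f_t=\bar p_{t,y}-p_{T,y}$.

For $t\le n$, let $u_{t,y}\in[-\eta,\eta)^M$ be the unique vector satisfying
$$\frac{f_t+u_{t,y}}{2\eta}\equiv A_t\pmod1,$$
where $A_t$ is row $t$ of $A$. Conditionally on the earlier samples, these vectors are independent and uniform. The simulated sources therefore have exactly the correct distribution.

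Run the learner on these sources. Estimate each $\mu_{l,y}$ by a sample mean $a_l$. Since $w\ge m^{-2}$, polynomially many samples make all errors at most $w/2$ with probability at least $1/2$. Choose $\theta\in7w\mathbb Z\cap[0,1]$ uniformly and output $z=D\mathbf 1_{I(a,\theta)}$.

By Theorem 2, the set $I=I(a,\theta)$ is a balanced split with probability $1/\mathrm{poly}(m)$. In that case $z$ is a nonzero vector in $\{-1,0,1\}^M$, and
$$(Az)_t\equiv\frac{\langle f_t+u_{t,y},D\mathbf 1_I\rangle}{2\eta}=\frac{\langle p_{t,y}-p_{T,y},\mathbf 1_I\rangle}{2\eta}\pmod1 .$$
The right side has absolute value at most $1/(4T^{3/2})$.

Lemma 2 now solves $\mathrm{SIVP}_{\mathrm{poly}(m)}$ in dimension $n$, in time polynomial in $m$ and the input length. If $T\ge m^\alpha$, this contradicts (A1). If $T\ge(\log m)^{2/b}$, then $\mathrm{poly}(m)\le2^{n^b}$ for large $m$, which contradicts (A2). ∎

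### Proof of Theorem 2

Fix $y$. Let $\Delta$ be the matrix with rows $p_{t,y}-p_{T,y}$ for $t<T$. Its rows have $\ell_1$ norm at most 2, and it annihilates every vector that is constant on each content. Put
$$\beta=\frac\eta{30T^{3/2}}\ge\kappa,\qquad k=\Big\lfloor\frac{(T-1)\ln T}{4K}\Big\rfloor .$$

**Step 1: there are no sparse spurious solutions.** Let $Q$ be the set of vectors in $(\kappa\mathbb Z\cap[0,1])^m$ with at most $k$ nonzero entries. Then $|Q|\le(2m/\kappa)^k\le T^{(T-1)/4}$.

Suppose $q\in Q$ has $|(Dq)_e|\ge\beta$ for some pair $e$. Condition on all perturbations except the $u_{t,y,e}$ with $t<T$. The coordinates of $\Delta q$ are then independent and uniform on intervals of length at least $2\eta\beta$. Each lies in $[-4\kappa,4\kappa]$ with probability at most $4\kappa/(\eta\beta)=T^{-1/2}$.

By a union bound, except with probability $T^{-(T-1)/4}$,
$$q\in Q\ \text{ and }\ \|\Delta q\|_\infty\le4\kappa\quad\Longrightarrow\quad\|Dq\|_\infty<\beta.\tag{4}$$
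We take a further union bound over $y$. This event does not involve the representation, and the rest of the proof is deterministic.

**Step 2: the losses are concentrated.** Let $G_l=g_y(\phi(X)+\sigma\xi)$ with $X\sim P_l$. Apply Gaussian concentration given $X$, and then the scale assumption to the conditional mean. This shows that $G_l$ is sub-Gaussian with variance proxy $\sigma^2+L^2r^2\le\rho^2$. Hence
$$\Pr(|G_l-a_l|\ge w)\le2e^{-w^2/(8\rho^2)}\le\kappa.\tag{5}$$
Write $F_l(\theta)=\Pr(G_l>\theta)$. By (2), $\|\Delta F(\theta)\|_\infty\le\kappa$ for every $\theta$.

**Step 3: some window contains few subpopulations.** We have $m/(k+1)\le8mK/(T\ln T)$ and $mK/(T\ln T)\ge1$. It follows that $\Gamma\ge15w+7wm/(k+1)$, and so
$$a_i-a_j>7w\Big(\frac m{k+1}+2\Big).$$
Thus more than $m/(k+1)$ of the disjoint windows $[\theta-3w,\theta+3w]$, with $\theta\in7w\mathbb Z$, lie inside $(a_j,a_i)$. For one of them, the set $J=\{l:|a_l-\theta|\le3w\}$ has at most $k$ elements. Fix this $\theta$.

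**Step 4: inside that window, styles behave alike.** Put
$$q=F(\theta)-F(\theta+2w),\qquad q'=F(\theta-2w)-F(\theta).$$
Both vectors lie in $[0,1]^m$, and $\|\Delta q\|_\infty,\|\Delta q'\|_\infty\le2\kappa$. By (5), $q_l+q'_l\le\kappa$ for $l\notin J$.

Obtain $\hat q\in Q$ from $q$ by setting the entries outside $J$ to zero and rounding the others down to multiples of $\kappa$. Then $0\le q-\hat q\le\kappa$ entrywise, so $\|\Delta\hat q\|_\infty\le4\kappa$. The same applies to $q'$. By (4),
$$\|Dq\|_\infty,\ \|Dq'\|_\infty\le\beta+\kappa\le2\beta.\tag{6}$$

**Step 5: rounding.** Say that a content is *hit* if it has a member $l$ with $|a_l-\theta|\le w$. For this member, (5) gives $q_l+q'_l\ge1-\kappa$. By (6), every $l'\sim l$ has $q_{l'}+q'_{l'}\ge1-5\beta$. This has two consequences.

* Every member of a hit content lies in $J$, because $1-5\beta>\kappa$. So the content of $i$ and $j$ is not hit, and $I=I(a,\theta)$ contains $i$ but not $j$.
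* We have $F_{l'}(\theta+2w)\le5\beta$, and therefore $|F_{l'}(\theta)-q_l|\le7\beta$. So $F(\theta)$ is within $7\beta$ of a constant on each hit content.

On a content that is not hit, (5) shows that $F(\theta)$ is within $\kappa$ of $\mathbf 1_I$. Since $\mathbf 1_I$ vanishes on hit contents, $F(\theta)-\mathbf 1_I$ is within $7\beta$, entrywise, of a vector that is constant on each content. Consequently
$$\|\Delta\mathbf 1_I\|_\infty\le\kappa+14\beta\le15\beta=\frac\eta{2T^{3/2}},$$
and $I$ is a balanced split. ∎

### Proof of Corollary 1

For each class, let $a$ be the vector of mean losses from the run on the base weights. The sets $I(a,\theta)$ are independent of the perturbations. By the conditioning in Step 1, each is a balanced split with probability at most $(2T^{3/2})^{-(T-1)}$. There are at most $|\mathcal Y|m^2$ of them.

Outside these events and the exceptional events of stability and Theorem 2, a smooth invariant output has $|\mu_{i,y}-\mu_{j,y}|\le\Gamma$ whenever $i\sim j$. As shown above, this gives the inequality in (3). ∎

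### Proof of Theorem 3

Let $U\in\mathbb R^{2T\times N}$ have rows $u_{t,y}/\eta$. Its entries are independent and uniform on $[-1,1)$. If $\phi$ sends $P_{c,s}$ to $Q_{c,s}$, then $\mathcal S_t(z|y)$ is a measure that does not depend on $t$, plus
$$\sum_cu_{t,y,c}\,(Q_{c,+}-Q_{c,-}).\tag{7}$$

The BER of any predictor in a source is within $N\eta\le0.001$ of its BER under the base weights. Averaged over the two classes, each content has mass $1/N$ in every admissible environment. So $\phi$ is spurious whenever, on at least 99.5% of the contents, it predicts each of the two colours with probability at least $0.995$.

**Gluing.** Let $\psi_0$ and $\psi_{c,s}$ be $\lambda$-Lipschitz functions on $\mathbb R$ with $|\psi_{c,s}-\psi_0|\le1000$. Write $x=(x_1,x')$. Let $\chi_{c,s}(x')$ be $4/R$ times the distance from $x'$ to the complement of the Voronoi cell of the centre of $P_{c,s}$, capped at 1. Set
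$$\phi(x)=\psi_0(x_1)+\sum_{c,s}\chi_{c,s}(x')\,(\psi_{c,s}-\psi_0)(x_1).$$
At most one $\chi_{c,s}$ is nonzero at any point, so $\phi$ is $(\lambda+8000/R)$-Lipschitz.

Under $P_{c,s}$ we have $\phi(x)=\psi_{c,s}(x_1)$, unless the noise has a component larger than $R/4$ towards another centre. This has probability at most $me^{-R^2/(32r^2)}\le\kappa/100$ when $C_0$ is large.

**Part i).** Take $\psi_0=0$ and $\psi_{c,s}=\tau_c$. Up to the gluing error, (7) vanishes and the BER is $1/4$ in every admissible environment.

**Part ii).** Put $\delta=10^{-3}$ and $\ell=2T+2\lceil\ln m\rceil$. Form $B=\lceil10^6/\min\{Lr,1\}\rceil$ disjoint blocks of $n_0=\lfloor N/B\rfloor$ contents each. By taking $c_0$ small, we can make $n_0/\ell$ larger than any given constant. In particular, at most $\delta N$ contents are left over.

*Matrix estimates.* Let $V$ be the submatrix of $U$ on one block. We claim that, with probability $1-O(e^{-\ell})$,
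$$\|V\|\le C_1\sqrt{n_0},\qquad\|V\mathbf 1\|_2\le C_1\sqrt{n_0\ell},\qquad\|V^\top\vartheta\|_1\ge n_0/8\ \text{ for all unit }\vartheta.\tag{8}$$

An $n_1\times n_2$ matrix with independent centred entries of bounded sub-Gaussian norm has operator norm $O(\sqrt{n_1}+\sqrt{n_2}+t)$ with probability $1-2e^{-t^2}$ [19, Theorem 4.4.5]. Applying this to $V$ and to the column $V\mathbf 1/\sqrt{n_0}$ gives the first two estimates.

For the third, fix a unit $\vartheta$. Each coordinate of $V^\top\vartheta$ has second moment $1/3$ and fourth moment at most $1/3$. By Hölder's inequality, its mean absolute value is at least $1/3$. The lower-tail inequality for sums of independent nonnegative variables gives
$$\Pr(\|V^\top\vartheta\|_1<n_0/4)\le e^{-n_0/96}.$$
Take a union bound over a $1/(8C_1)$-net of the sphere, of size at most $(1+16C_1)^{2T}$. By the first estimate, passing from the net to the sphere loses at most $n_0/8$. This proves (8).

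So (8) holds for all blocks with probability $1-O(1/m)$. The third estimate bounds the support function of $V[-1,1]^{n_0}$ from below, so this set contains the ball of radius $n_0/8$.

The learner works with $U$ truncated to $O(\log m)$ bits. This affects only the constants in (8), and changes (7) by less than $\kappa/4$ in total variation.

*A monotone path in the kernel.* We construct $0=z^0\le z^1\le\dots\le z^B$ in $[0,1]^N$ with three properties:

* $Uz^b=0$;
* $z^b$ is supported on the first $b$ blocks;
* $z^b$ has at most $2T$ fractional entries, all in block $b$.

Given $z^{b-1}$, round it up entrywise and put $e=U\lceil z^{b-1}\rceil=U(\lceil z^{b-1}\rceil-z^{b-1})$. By (8) for block $b-1$, we have $\|e\|_2\le C_1\sqrt{n_0\ell}$. For $b=1$, $e=0$.

Let $V$ belong to block $b$. The vector $-(e+(1-\delta)V\mathbf 1)/\delta$ has norm at most $2C_1\sqrt{n_0\ell}/\delta\le n_0/8$. It therefore equals $Vv'$ for some $v'\in[-1,1]^{n_0}$. Hence the polytope
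$$\{v\in[0,1]^{n_0}:Vv=-e\}\tag{9}$$
contains $(1-\delta)\mathbf 1+\delta v'$, all of whose entries are at least $1-2\delta$.

By linear programming, find a vertex $v$ of (9) maximizing $\sum_cv_c$. It has at most $2T$ fractional entries and at most $2\delta n_0$ zero entries. Set $z^b=\lceil z^{b-1}\rceil+v$, with $v$ placed on block $b$. The three properties hold.

*From the path to latent distributions.* Put $\omega=1000/B$. Let $\zeta_c$ equal $\omega(B+1-b)$ with probability $z^b_c-z^{b-1}_c$ for $b=1,\dots,B$, and 0 otherwise.

If $c$ is in block $b$ and $v_c>0$, then $\zeta_c\in\{\omega(B-b),\omega(B+1-b)\}$. For all other contents, $\zeta_c=0$. Let $Q_{c,s}$ be the law of $s\zeta_c+\omega\xi$, with $\xi$ an independent standard Gaussian.

In (7), the contributions of $\zeta_c=0$ cancel between the two colours. The contribution of level $b$ is a multiple of $\langle u_{t,y},z^b-z^{b-1}\rangle=0$. So (7) vanishes.

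*Lipschitz realization.* If $\zeta$ takes values in $[0,1]$, the increasing map $\Psi$ carrying the law of $\xi$ to that of $\zeta+\xi$ is 5-Lipschitz. This is a case of a known phenomenon [20], and we give a direct proof.

Clearly $x\le\Psi(x)\le x+1$. The Gaussian hazard rate $\nu$ is increasing and 1-Lipschitz, and the hazard rate of $\zeta+\xi$ at a point $x''$ is at least $\nu(x''-1)$. The derivative $\Psi'(x)$ is $\nu(x)$ divided by the hazard rate of $\zeta+\xi$ at $\Psi(x)$. So for $x\ge0$,
$$\Psi'(x)\le\frac{\nu(x)}{\nu(x-1)}\le1+\frac1{\nu(-1)}<5 .$$
The case $x<0$ follows by replacing $\zeta$ with $1-\zeta$.

Each $s\zeta_c$ lies in an interval of length $\omega$. After rescaling, the increasing map $\psi_{c,s}$ carrying $\mathcal N(0,r^2)$ to $Q_{c,s}$ has Lipschitz constant at most $5\omega/r\le L/200$. It is within 1000 of $\psi_0(x_1)=\omega x_1/r$, and it can be evaluated by bisection. Gluing gives a feasible $\phi$.

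Finally, $\zeta_c\ge1$ almost surely, except for the leftover contents, those with $v_c=0$, and those in the last $2\delta B$ blocks. These make up at most a fraction $5\delta$ of the contents. On every other content, the prediction differs from the colour with probability at most $\omega/2+\kappa/100<0.005$. Thus $\phi$ is spurious.

**Part iii).** Fix $U$, and sort the vectors $v\in\{0,1\}^N$ by the cube of side $\kappa$ that contains $Uv$. At most $(3N/\kappa)^{2T}$ cubes are needed. For small $c_0$, some class $\Omega$ therefore has density at least $e^{-\delta^2N/2}$.

Let $v$ be uniform in $\{0,1\}^N$. By McDiarmid's inequality, its Hamming distance to $\Omega$ has mean at most $\delta N/2$, and exceeds $\delta N$ with probability at most $e^{-\delta^2N/2}$. The same holds for $\mathbf 1-v$.

Subtract the points of $\Omega$ nearest to $v$ and to $\mathbf 1-v$. With probability at least $1-2e^{-\delta^2N/2}$, this gives $z\in\{-1,0,1\}^N$ with $\|Uz\|_\infty\le\kappa$ that agrees with the sign vector $2v-\mathbf 1$ outside $2\delta N$ coordinates.

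Multiplying the columns of $U$ by independent signs preserves its law. So with the same probability, now over $U$, there is such a $z$ equal to 1 outside $2\delta N$ coordinates. This $z$ is the NP witness mentioned in Section 3.2.

Glue the constants $\psi_{c,s}=sz_c$, with $\psi_0=0$. Up to the gluing error, (7) is $\eta(Uz)_{t,y}$ times the difference of the point masses at $1$ and $-1$. So $\phi$ is feasible and spurious.

For any predictor, let $q_1$ and $q_2$ be its probabilities of disagreeing with the colour under $P_{c,\tau_c}$ and $P_{c,-\tau_c}$, averaged over $c$. Direct computation gives
$$\mathrm{BER}_{\rm base}=0.1+0.65q_1+0.15q_2,\qquad\mathrm{BER}_{\mathcal T}=0.9-0.15q_1-0.65q_2 .$$
A solution of (1) has average source BER at most $0.12$, so $\mathrm{BER}_{\rm base}\le0.121$. Hence
$$\mathrm{BER}_{\mathcal T}\ge0.9-\tfrac{13}3\cdot0.021>0.8 .\qquad∎$$

### Proof of Lemma 1

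Use (8) and (9) with a single block and $e=0$. Linear programming gives $v\in[1-2\delta,1]^N$ with $Uv=0$. Glue the constants $\psi_{c,s}=2sv_c$, with $\psi_0=0$. The result is $L$-Lipschitz and spurious.

Before the gluing and truncation errors, (7) has first moment $4\langle u_{t,y},v\rangle=0$. Its second moment is zero because $\psi_{c,+}^2=\psi_{c,-}^2$. Since $|\phi|\le2$, these errors change each moment by less than $\kappa/2$. ∎
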